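\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,latexsym}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\w}{{\bf w}}
\newcommand{\x}{{\bf x}}
\newcommand{\vol}{\mathrm{Vol}}
\newcommand{\vcd}{\mathrm{VCDIM}}
\newcommand{\sgn}{\mathop{\mathrm{sgn}}}
\newcommand{\qed}{\hfill $\Box$\medskip}
\newcommand{\dia}{\hfill $\diamond$\medskip}

\begin{document}

\title{A Hilbert Function Bound on the VC-Dimension of\\
Neural Networks with Polynomial Activation Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We bound the number of sign patterns of arbitrary real functions in terms
of the dimension of the span of their products. The proof uses no real
algebraic geometry, and it yields Warren's theorem up to the value of the
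constant. As a consequence, the Newton polytope volume in the VC-dimension
bound of Vidyasagar and Rojas can be replaced by the degree of the variety of
functions computed by the network. We also find the largest VC-dimension
compatible with a given number of monomials and a given activation degree,
up to a bounded factor that tends to one as that degree grows.
\end{abstract}

\section{Introduction}\label{sec:1}

This note concerns neural networks whose output is a polynomial in the
weights. Since the work of Goldberg and Jerrum \cite{GJ} and of Karpinski and
Macintyre \cite{KM}, the standard way to estimate the VC-dimension of such a
network has been to count connected components of real algebraic sets.
Vidyasagar and Rojas \cite{VR} observed that many monomials are missing from
the output of a layered network. They improved the estimate by measuring the
monomials that are present by the volume of a Newton polytope.

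A volume, however, is not a count. It can be arbitrarily large when there are
only a few monomials, and it ignores all relations among their coefficients.
What it does record is the leading term of a count, namely of the Hilbert
function of a toric variety. This suggests a question: {\em is the
VC-dimension controlled by the Hilbert function itself}, that is, by the
number of linearly independent products of outputs of the network?

We show that it is. If $n$ real functions on an arbitrary set have $N$ sign
patterns, then for $q=1,3,7,15,\ldots$ the polynomials of degree at most $qn$
in these functions span a space of dimension at least $N^{q/(q+1)}$. This is a
counterpart for signs of the theorem of R\'onyai, Babai and Ganapathy
\cite{RBG} on zero patterns. The inequality behind it has three further
consequences.
\begin{itemize}
\item On a variety of degree $D$ and dimension $p$, the number of sign
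patterns is at most linear in $D$, up to a power of $\log D$ and with no
dependence on the ambient dimension. The general bound of this type due to
Basu and Parida \cite{BP} grows like $D^{p+1}$.
\item The volume in \cite{VR} can be replaced by the degree of the network's
own variety, which is never larger. The coefficient of its logarithm drops
from $2$ to $1$.
\item Among networks with a given activation degree $\beta$ and a given number
$t$ of monomials, dense polynomials are essentially the worst case. For fixed
$\beta$ the largest VC-dimension has order $t^{1/\beta}$, whatever the number
of weights and the size of the exponents.
\end{itemize}

The bounds on sign patterns form Theorem \ref{thm:sign} in Section
\ref{sec:3}, and the results on networks are Theorems \ref{thm:degree} and
\ref{thm:count} in Section \ref{sec:4}. We begin with the earlier bounds and
with two classical facts about Hilbert functions.

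\section{Known Results}\label{sec:2}

Throughout, $\lg$ is the logarithm to base $2$.

\begin{definition}
A family $\Phi$ of $\{0,1\}$-valued functions {\bf shatters} a set of $v$
points if its restrictions to that set include all $2^v$ labelings. The
{\bf VC-dimension} $\vcd(\Phi)$ is the supremum of such $v$.
A {\bf sign pattern} of real functions $f_1,\ldots,f_n$ on a set $W$ is a
vector $(\sgn f_1(z),\ldots,\sgn f_n(z))\in\{-1,1\}^n$, where $z\in W$ is a
point at which no $f_i$ vanishes.
\end{definition}

Patterns containing zeros need no separate treatment. For small
$\varepsilon>0$, their number is at most the number of sign patterns of the
$2n$ functions $f_i\pm\varepsilon$.

A {\em network} will mean a real polynomial $y(\w,\x)$ in a weight vector
$\w\in\R^k$ and an input vector $\x$. It accepts $\x$ when $y(\w,\x)\geq0$, and
$\Phi$ denotes the family of classifiers obtained as $\w$ varies. Let
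$E\subset\mathbb{Z}^k$ consist of the origin and the exponents of $\w$ that
occur in $y$. Let $P$ be the convex hull of $E$ and the standard basis vectors,
and let $\vol_k$ be $k!$ times Euclidean volume. The argument of \cite{VR}
combines \cite{KM} with the bound of Rojas \cite{Rojas} on connected
components, and gives the following.

\begin{theorem}\label{thm:VR}
$\vcd(\Phi)\leq 2\lg\vol_k(P)+2k\lg(4e)$.
\end{theorem}

In terms of the number of monomials, there is the linear bound
$\vcd(\Phi)\leq|E|$, which follows from a theorem of Dudley \cite{Dudley}.

The basic estimate on sign patterns is that of Warren \cite{Warren}: $n\geq k$
polynomials of degree at most $d$ on $\R^k$ have at most $(4edn/k)^k$ of them.
Suppose now that the polynomials are restricted to the real points of a
variety of dimension $p$ and degree $D$ in $\C^M$. A theorem of Walsh
\cite{Walsh} gives the bound $C(M)\,D(nd)^p$. The unspecified dependence on $M$
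is an obstacle here, because $n$ affine functions can have all $2^n$ sign
patterns only if $M\geq n$. Basu and Parida \cite[Theorem 2]{BP} remove this
dependence. Under a hypothesis on the local real dimension they obtain
\begin{equation}\label{eq:BP}
O(1)^p\,D^p\left((nd)^p+D\right),
\end{equation}
and they have better bounds for complete intersections. They also point out
that the real locus can have $\Omega(1)^pD^{p+1}$ components, so counting
components cannot lead to a bound nearly linear in $D$.

For equations, as opposed to inequalities, a dimension count is available.
Write $f_S:=\prod_{i\in S}f_i$ for $S\subseteq\{1,\ldots,n\}$. The proof in
\cite{RBG} shows that the number of {\em zero} patterns of $f_1,\ldots,f_n$ is
at most the dimension of the span of the $f_S$. (See \cite{Heintz,PS} for
degree bounds on zero patterns, and the latter for their use in VC-theory.)
The same statement is false for signs. The hyperbola $(f_1-1)(f_2-1)=2$ meets
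all four quadrants, although $1,f_1,f_2,f_1f_2$ are linearly dependent on it.

\begin{definition}
Let $L$ be a finite-dimensional space of real functions on a nonempty set $W$,
containing the constants. Let $L^m$ be the span of all products of $m$ elements
of $L$, with $L^0$ the space of constants. The {\bf Hilbert function} of $L$ is
$h(m):=\dim L^m$.
\end{definition}

For real $\kappa\geq0$ put
$\binom{m+\kappa}{m}:=\prod_{i=1}^m(1+\kappa/i)$. When $\kappa$ is an integer,
this is the Hilbert function of the affine functions on $\R^\kappa$. For
integers $m\geq r\geq1$ we have
\begin{align}
\binom{m+\kappa}{m}&\leq (m/r)^\kappa\binom{r+\kappa}{r},\label{eq:E1}\\
\binom{m+\kappa}{m}&\leq \big(e(1+m/\kappa)\big)^\kappa
 \qquad(\kappa>0),\label{eq:E2}\\
\binom{m+\kappa}{m}&\geq (1+m/\kappa)^\kappa
 \qquad(\kappa\geq1).\label{eq:E3}
\end{align}
The first follows from $\sum_{r<i\leq m}1/i\leq\ln(m/r)$. The second follows by
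comparing the logarithm of the product with $\int_0^m\ln(1+\kappa/s)\,ds$. For
the third, multiply the Bernoulli inequalities
$(1-\frac1{\kappa+i})^\kappa\geq\frac{i}{\kappa+i}$ for $i=1,\ldots,m$.

The first fact we need is Macaulay's growth theorem \cite{Macaulay}, in the
form with a real parameter given by Bj\"orner, Frankl and Stanley \cite{BFS}.
It holds for every graded algebra generated by finitely many elements of
degree one, and so for $\bigoplus_m L^m$.

\begin{lemma}\label{lem:Mac}
If $h(r)\leq\binom{r+\kappa}{r}$ for an integer $r\geq1$ and a real
$\kappa\geq0$, then $h(m)\leq\binom{m+\kappa}{m}$ for all $m\geq r$.
\end{lemma}

Decreasing $\kappa$ until the hypothesis is an equality, and using
(\ref{eq:E1}), we see that the same hypothesis implies
\begin{equation}\label{eq:growth}
h(m)\leq(m/r)^\kappa\,h(r)\qquad(m\geq r).
\end{equation}
The second fact is due to Chardin \cite{Chardin}.

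\begin{lemma}\label{lem:Chardin}
On an irreducible variety in $\C^M$ of dimension $p$ and degree $D$, the
polynomials of degree at most $m$ span a space of dimension at most
$D\binom{m+p}{p}$.
\end{lemma}

\section{Upper Bound on the Number of Sign Patterns}\label{sec:3}

In this section $W$ is any set. The functions need not be polynomials, or even
continuous.

\begin{theorem}\label{thm:sign}
Let $L$ have Hilbert function $h$, and let $n,d\geq1$. Suppose that
$f_1,\ldots,f_n\in L^d$ have $N$ sign patterns, and put $r:=nd$.
\begin{enumerate}
\item[(a)] For every $q=2^j-1$ with $j\geq1$,
\[ N\leq h(qr)^{1+1/q}. \]
\item[(b)] If $h(r)\leq\binom{r+\kappa}{r}$ for a real $\kappa\geq0$, then
\[ N\leq 9^\kappa\,h(r). \]
\item[(c)] If $D,p\geq1$ are integers with $h(m)\leq D\binom{m+p}{p}$ for all
$m$, and $u:=1+(\lg D)/p$, then
\[ N\leq D\left(2e\Big(1+\frac{40\,u\,nd}{p}\Big)\right)^{p}. \]
\end{enumerate}
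\end{theorem}

\noindent{\bf Remark} For the affine functions on $\R^k$, part (b) gives
$N\leq9^k\binom{nd+k}{k}$, which is Warren's bound with a larger constant in
the base. By Lemma \ref{lem:Chardin}, summed over the components, part (c)
applies to polynomials of degree $d$ on the real points of any algebraic set
of dimension $p$ whose components have total degree $D$. No smoothness or real
dimension hypothesis is needed. As a count of sign patterns, it replaces the
growth $D^{p+1}$ in (\ref{eq:BP}) by $D(\lg D)^p$.

The factor $D$ is necessary. If $D=2^s$, take $\R^p\times\{-1,1\}^s$, with
$n-s$ generic affine functions on $\R^p$ and the last $s$ coordinates. These
have at least $D\binom{n-s}{p}$ sign patterns. \dia

The case $q=1$ of (a) can be read off from Forster's lower bound on sign rank
\cite{Forster}. Indeed, if $z$ runs over one point for each pattern, then the
matrix $(\sgn f_S(z))_{z,S}$ has orthogonal rows, so the matrix $(f_S(z))$ has
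rank at least $\sqrt N$. To get past this square root, we use the freedom to
multiply $f_S$ by a positive sum of squares without changing its sign.

We need the rescaling theorem of Barthe \cite{Barthe} and Forster
\cite{Forster}, and we include its proof in the form used here. For a finite
set $Z$, inner products and norms on $\R^Z$ refer to counting measure.

\begin{lemma}\label{lem:scale}
Let $U\subseteq\R^Z$ be a subspace containing the constants, and let
$\rho:=\dim U/|Z|$. Suppose that $\dim(U|_T)>\rho|T|$ for every nonempty proper
subset $T$ of $Z$. Then there is a positive function $\omega$ on $Z$ such that
the orthogonal projection onto $\omega U$ has all its diagonal entries equal to
$\rho$.
\end{lemma}

\noindent{\bf Proof:} We may assume $|Z|\geq2$. Let $b=\dim U$, and let
$\phi_z\in\R^b$ list the values at $z$ of a basis of $U$. For $\xi\in\R^Z$ put
\[
G(\xi):=\sum_{z}e^{\xi_z}\phi_z\phi_z^{\top},\qquad
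F(\xi):=\ln\det G(\xi)-\rho\sum_z\xi_z .
\]
Adding a constant to $\xi$ does not change $F$, so assume $\min\xi=0$. Select
$B\subseteq Z$ greedily, in order of decreasing $\xi_z$, so that
$(\phi_z)_{z\in B}$ is a basis of $\R^b$. The sets
$T_\tau:=\{z:\xi_z>\tau\}$ then satisfy $|B\cap T_\tau|=\dim(U|_{T_\tau})$, and
they are nonempty and proper for $0\leq\tau<\max\xi$. Hence
\[
\sum_{z\in B}\xi_z-\rho\sum_{z\in Z}\xi_z
=\int_0^{\max\xi}\big(|B\cap T_\tau|-\rho|T_\tau|\big)\,d\tau
\geq\gamma\max\xi
\]
with $\gamma>0$ independent of $\xi$. By the Cauchy--Binet formula,
$\det G(\xi)$ is at least $\det(\phi_z:z\in B)^2\exp(\sum_{z\in B}\xi_z)$. Thus
$F(\xi)\geq\gamma\max\xi-C$ for a constant $C$, and $F$ attains its minimum
over $\R^Z$. At a minimum its partial derivatives vanish, which says that
$e^{\xi_z}\phi_z^\top G(\xi)^{-1}\phi_z=\rho$ for all $z$. These numbers are
the diagonal entries of the projection onto $\omega U$ for
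$\omega(z)=e^{\xi_z/2}$. \qed

The next lemma is the main step.

\begin{lemma}\label{lem:key}
Let $Z$ and $U$ be as in Lemma \ref{lem:scale}. Let $f_1,\ldots,f_n$ be nowhere
zero on $Z$, with different sign patterns at different points of $Z$. Let
$V\subseteq\R^Z$ be a subspace containing the constants, such that
$f_S\psi^2\in U$ for all $S\subseteq\{1,\ldots,n\}$ and all $\psi\in V$. Then
\[ |Z|\cdot\dim V\leq(\dim U)^2 . \]
\end{lemma}

\noindent{\bf Proof:} Put $a=\dim V$, $b=\dim U$ and $\rho=b/|Z|$. Take
$\omega$ from Lemma \ref{lem:scale}, and let $\Pi$ be the orthogonal projection
onto $\omega U$. If ${\bf e}_z$ is the indicator function of $z$, then
$\|\Pi{\bf e}_z\|_2^2=\rho$. So every $g\in\omega U$ satisfies
\[
g(z)^2=\langle g,\Pi{\bf e}_z\rangle^2\leq\rho\|g\|_2^2
\leq\rho\|g\|_\infty\|g\|_1 .
\]
Maximizing over $z$ gives an estimate familiar from Lewis's change of density
\cite{Lewis}:
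\begin{equation}\label{eq:flat}
\|g\|_\infty\leq\rho\|g\|_1\qquad(g\in\omega U).
\end{equation}

Fix $S$. Give $V$ the inner product
$\sum_z\omega(z)|f_S(z)|\psi(z)\psi'(z)$, and choose an orthonormal basis
$\psi_1,\ldots,\psi_a$. Define
\[
g_S:=\omega f_S\,(\psi_1^2+\cdots+\psi_a^2)\in\omega U .
\]
The sum of squares is positive because $V$ contains the constants. Thus $g_S$
has the sign $\chi_S:=\sgn f_S$, and $\|g_S\|_1=a$.

We claim that $\|g_S\|_\infty\leq\rho$. Given $z\in Z$, let
\[
\psi:=\Big(\sum_i\psi_i(z)^2\Big)^{-1/2}\sum_i\psi_i(z)\,\psi_i .
\]
This is a unit vector of $V$, so $g:=\omega f_S\psi^2$ lies in $\omega U$ and
has $\|g\|_1=1$. Moreover $g(z)=g_S(z)$. The claim now follows by applying
(\ref{eq:flat}) to $g$.

Consequently $\|g_S\|_2^2\leq\rho a$, and
\[
a=\langle\chi_S,g_S\rangle=\langle\Pi\chi_S,g_S\rangle
\leq\|\Pi\chi_S\|_2\sqrt{\rho a}.
\]
Therefore $\|\Pi\chi_S\|_2^2\geq a/\rho$ for every $S$. On the other hand,
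\[
2^{-n}\sum_S\chi_S(z)\chi_S(z')
=\prod_{i=1}^n\frac{1+\sgn f_i(z)\sgn f_i(z')}{2}
\]
equals $1$ if $z=z'$ and $0$ otherwise, since the patterns are distinct. Hence
the average of $\|\Pi\chi_S\|_2^2=\langle\chi_S,\Pi\chi_S\rangle$ over all $S$
is the trace of $\Pi$, which is $b$. We conclude that
$b\geq a/\rho=a|Z|/b$. \qed

\noindent{\bf Proof of Theorem \ref{thm:sign}:} Assume $N\geq1$, and let
$Y\subseteq W$ contain exactly one point for each sign pattern. For nonempty
$Z\subseteq Y$ let $h_Z$ be the Hilbert function of $L|_Z$, and put
\[
\delta(m):=\max_{\emptyset\neq Z\subseteq Y}\frac{|Z|}{h_Z(m)} .
\]
Then $\delta(m)\leq\delta(0)=N$, and the choice $Z=Y$ shows that
\begin{equation}\label{eq:Ndelta}
N\leq\delta(m)\,h(m).
\end{equation}

Fix $m\geq0$, and let $Z$ be minimal under inclusion among the sets attaining
$\delta(2m+r)$. By minimality, $U:=L^{2m+r}|_Z$ satisfies the hypothesis of
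Lemma \ref{lem:scale}. (Passing to a dense subset is a standard device in
this connection; compare \cite{DKT}.) Since $f_S\in L^r$, Lemma \ref{lem:key}
applies with $V:=L^m|_Z$, and gives
\begin{equation}\label{eq:ratio}
\delta(2m+r)=\frac{|Z|}{h_Z(2m+r)}\leq\frac{h_Z(2m+r)}{h_Z(m)} .
\end{equation}
The product of the two fractions is $|Z|/h_Z(m)\leq\delta(m)$. Therefore
\begin{equation}\label{eq:sqrt}
\delta(2m+r)\leq\sqrt{\delta(m)} .
\end{equation}

(a) Applying (\ref{eq:sqrt}) $j$ times, starting from $m=0$, gives
$\delta(qr)\leq N^{1/(q+1)}$. Then (\ref{eq:Ndelta}) gives
$N^{q/(q+1)}\leq h(qr)$.

(b) Take $m=r$ in (\ref{eq:ratio}). Since $h_Z(r)\leq h(r)$, the estimate
(\ref{eq:growth}) applies to $h_Z$ as well as to $h$. It yields
\begin{equation}\label{eq:three}
\delta(3r)\leq3^\kappa,\qquad h(3r)\leq3^\kappa h(r),
\end{equation}
and (b) follows from (\ref{eq:Ndelta}).

(c) We first show that $\delta(3r)\leq2^{5pu}$. If $r\leq pu$, this holds
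because $\delta(3r)\leq N\leq2^r$. Otherwise put $\kappa:=3pu$, and note that
$\lceil\lg D\rceil\leq pu<r$. Every ratio $(i+\kappa)/(i+p)$ is at least $1$,
and it is at least $2$ when $i\leq pu$. Hence
\[
\binom{r+\kappa}{r}=\binom{r+p}{r}\prod_{i=1}^r\frac{i+\kappa}{i+p}
\geq D\binom{r+p}{r}\geq h(r),
\]
and (\ref{eq:three}) gives $\delta(3r)\leq27^{pu}\leq2^{5pu}$.

Now choose $j$ with $5u\leq2^j<10u$, and apply (\ref{eq:sqrt}) $j$ more times.
For $m:=(2^{j+2}-1)r<40ur$ we obtain $\delta(m)\leq2^p$. Thus
$N\leq2^pD\binom{m+p}{p}$, and (\ref{eq:E2}) completes the proof. \qed

\section{Upper Bound on the VC-Dimension}\label{sec:4}

We now return to a network $y(\w,\x)$. Let $h_y$ be the Hilbert function of the
space of functions of $\w$ spanned by $1$ and all the $y(\cdot,\x)$. Writing
$mE$ for the $m$-fold sumset $E+\cdots+E$, we have $h_y(m)\leq|mE|$.

Let $c(\w)\in\R^M$ be the coefficient vector of $y(\w,\cdot)$ as a polynomial
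in $\x$. The Zariski closure $X\subseteq\C^M$ of $c(\R^k)$ is an irreducible
variety, often called the {\em neurovariety} of the network. It depends only on
the functions that the network computes, and not on how the weights
parametrize them. Let $p\leq k$ be its dimension and $D$ its degree. We exclude
the trivial case $p=0$.

\begin{theorem}\label{thm:degree}
If $\Phi$ shatters $v\geq1$ inputs, then for $q=1,3,7,15,\ldots$
\begin{equation}\label{eq:vh}
v\leq\Big(1+\frac1q\Big)\lg h_y(qv)\leq\Big(1+\frac1q\Big)\lg|qvE| .
\end{equation}
Moreover $D\leq\vol_k(P)$, and
\begin{equation}\label{eq:vD}
\vcd(\Phi)\leq\lg D+2p\lg\Big(1+\frac{\lg D}{p}\Big)+12p .
\end{equation}
\end{theorem}

\noindent{\bf Remark} The right side of (\ref{eq:vD}) increases with $D$ and
$p$. It is therefore always at most a constant multiple of the bound in Theorem
\ref{thm:VR}, and at most $\frac12+o(1)$ times that bound when
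$\vol_k(P)^{1/k}\to\infty$. It can be smaller by an arbitrary factor:
replacing each weight by a high odd power of itself inflates $P$ and leaves $X$
unchanged. For comparison, the VC-dimension bound obtained from (\ref{eq:BP})
has $(p+1)\lg D$ in place of $\lg D$. \dia

Next we take the activation function into account. Suppose that
\begin{equation}\label{eq:net}
y(\w,\x)=\sigma\big(g_1(\w,\x),\ldots,g_s(\w,\x)\big),
\end{equation}
where $\sigma$ is a fixed polynomial of degree at most $\beta\geq1$, and the
hidden outputs $g_i$ are arbitrary polynomials. If the output neuron has
adjustable coefficients, as in \cite{VR}, we include them among the $g_i$ and
increase $\beta$ by one. Let $A$ consist of the origin and the exponents of
$\w$ occurring in the $g_i$. The exponents available to the output are then
the elements of the sumset $\beta A$.

Let $V(\beta,A)$ be the largest VC-dimension of a network (\ref{eq:net}) with
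the given $\beta$ and $A$. Let $V(\beta,t)$ be the supremum of $V(\beta,A)$
over all $A$ with $|\beta A|\leq t$. No limit is placed on the number of
weights, the number of hidden outputs, or their degrees.

\begin{theorem}\label{thm:count}
Let $t\geq\beta+1$ be an integer, and define the real number $\kappa\geq1$ by
$\binom{\beta+\kappa}{\beta}=t$. Then
\begin{align}
V(\beta,t)&\leq\kappa\big(\lg\beta+\lg\lg(49\beta)+7\big),\label{eq:up}\\
V(\beta,t)&\geq\max\big\{\lfloor\kappa\rfloor\lfloor\lg(\beta+1)\rfloor,\
\lfloor\lg t\rfloor-1\big\}.\label{eq:low}
\end{align}
Thus $V(\beta,t)$ is within an absolute constant factor of
$\kappa\lg(\beta+1)$, it has order $t^{1/\beta}$ for fixed $\beta$, and
\begin{equation}\label{eq:asym}
V(\beta,t)=(1+o(1))\,\kappa\lg\beta
\qquad\mbox{as $\beta\to\infty$, uniformly in $t$.}
\end{equation}
Furthermore, for every individual set $A\neq\{0\}$, if $t=|\beta A|$ and
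$\beta\geq\max\{2,(\lg t)^2\}$, then
\begin{equation}\label{eq:each}
\lfloor\lg t\rfloor\leq V(\beta,A)\leq
\left(1+O\Big(\frac{\lg\lg t}{\lg\beta}\Big)\right)\lg t ,
\end{equation}
with an absolute implied constant.
\end{theorem}

\noindent{\bf Remark} The number $\kappa$ is the number of weights that a
dense polynomial of degree $\beta$ with $t$ monomials would have. It can be far
smaller than $|A|$, which may be about $t/\beta$. So (\ref{eq:up}) cannot be
obtained by treating each hidden monomial as a new weight. By (\ref{eq:each}),
once $\beta$ outgrows every power of $\lg t$, the number of monomials
determines $V(\beta,A)$ asymptotically, whatever the shape of $A$. \dia

Both proofs use two observations. First, suppose that $\x_1,\ldots,\x_v$ are
shattered, and choose one weight vector for each labeling. For small
$\varepsilon>0$, the functions
\begin{equation}\label{eq:fi}
f_i:=y(\cdot,\x_i)+\varepsilon\qquad(i=1,\ldots,v)
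\end{equation}
take all $2^v$ sign patterns at these weight vectors. Second, for $\zeta>0$ and
$\lambda\geq2$,
\begin{equation}\label{eq:solve}
\zeta\leq\lambda+\lg\zeta\quad\Longrightarrow\quad
\zeta\leq\lambda+\lg(2\lambda).
\end{equation}
Indeed, $\lg\zeta\leq\zeta/2$ for $\zeta\geq4$, so the hypothesis forces
$\zeta\leq2\lambda$.

\medskip
\noindent{\bf Proof of Theorem \ref{thm:degree}:} Theorem \ref{thm:sign}(a),
applied to the functions (\ref{eq:fi}) with $d=1$, gives (\ref{eq:vh}).

Let $E'$ be the union of $E$ and the standard basis vectors. The image of
$\C^k$ under $\w\mapsto(\w^a)_{a\in E'\setminus\{0\}}$ is a variety of degree
$\vol_k(P)$, by Kushnirenko's theorem \cite{Kush}. The variety $X$ is the
closure of its image under an affine map. Taking the closure of an affine image
does not increase the degree \cite{Heintz}, so $D\leq\vol_k(P)$.

Each $y(\w,\x)$ with $\x$ fixed is a linear function of $c(\w)$. Hence
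$h_y(m)\leq D\binom{m+p}{p}$ by Lemma \ref{lem:Chardin}. Suppose $v$ inputs are
shattered, and put $\zeta:=v/p$ and $u:=1+(\lg D)/p$. We may assume
$\zeta\geq1$. Theorem \ref{thm:sign}(c) gives
\[
\zeta\leq u-1+\lg\big(2e(1+40u\zeta)\big)\leq(u+\lg u+7)+\lg\zeta ,
\]
because $82e<2^8$. Since $u+\lg u+7\leq8u$, it follows from (\ref{eq:solve})
that $\zeta\leq u+2\lg u+11$. Multiplying by $p$ gives (\ref{eq:vD}). \qed

\noindent{\bf Proof of Theorem \ref{thm:count}:} For the upper bound, let $L$
be spanned by the monomials $\w^a$ with $a\in A$. Then
$h(\beta)=|\beta A|\leq\binom{\beta+\kappa}{\beta}$. If $v\geq1$ inputs are
shattered, the functions (\ref{eq:fi}) lie in $L^\beta$, and Lemma
\ref{lem:Mac} gives $h(\beta v)\leq\binom{\beta v+\kappa}{\beta v}$. Put
$\zeta:=v/\kappa$. By Theorem \ref{thm:sign}(b) and (\ref{eq:E2}),
\begin{equation}\label{eq:implicit}
\zeta\leq\lg\big(9e(1+\beta\zeta)\big).
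\end{equation}
We may assume $\zeta\geq1$. The right side is then at most
$\lg(49\beta)+\lg\zeta$, and (\ref{eq:solve}) yields (\ref{eq:up}).

For the lower bounds, fix $A$. Use one input coordinate $x_b$ for each
$b\in\beta A$, and take the hidden outputs $\w^a$ and $x_b\w^a$ for $a\in A$.
Each $x_b\w^b$ is a product of $\beta$ hidden outputs, so
\[ y(\w,\x)=\sum_{b\in\beta A}x_b\w^b \]
has the form (\ref{eq:net}). We now use Assouad's duality argument
\cite{Assouad}. The monomials are linearly independent, so there are
$|\beta A|$ weight vectors at which the values of $y(\cdot,\x)$ can be
prescribed arbitrarily by the choice of $\x$. Let
$v=\lfloor\lg|\beta A|\rfloor$, and index $2^v$ of these vectors by
$\{-1,1\}^v$. Choose $\x_i$ so that $y(\cdot,\x_i)$ returns the $i$th
coordinate of the index. Then $\x_1,\ldots,\x_v$ are shattered, so
\begin{equation}\label{eq:dual}
V(\beta,A)\geq\lfloor\lg|\beta A|\rfloor .
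\end{equation}

Take first a single weight and $A=\{0,1,\ldots,\alpha\}$, where
$\alpha=\lfloor(t-1)/\beta\rfloor\geq1$. Then $t/2\leq|\beta A|\leq t$, and
(\ref{eq:dual}) gives $V(\beta,t)\geq\lfloor\lg t\rfloor-1$. Take next
$k=\lfloor\kappa\rfloor$ weights, and let $A$ consist of the origin and the
basis vectors, so that $|\beta A|=\binom{\beta+k}{\beta}\leq t$. By the same
argument, each weight shatters $\lfloor\lg(\beta+1)\rfloor$ inputs at which
the output depends on that weight alone. The union of these $k$ sets is
shattered. This proves (\ref{eq:low}).

The statement for fixed $\beta$ follows from
$\kappa^\beta/\beta!\leq t\leq(2\kappa)^\beta$. For (\ref{eq:asym}), the upper
estimate is (\ref{eq:up}). If $\kappa\geq\lg\beta$, the first term of
(\ref{eq:low}) is $(1-o(1))\kappa\lg\beta$. If $1\leq\kappa<\lg\beta$, then by
(\ref{eq:E3}) the second term is at least $\kappa(\lg\beta-\lg\lg\beta)-2$,
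which is again $(1-o(1))\kappa\lg\beta$.

Finally, consider (\ref{eq:each}). Here $t\geq\beta+1$ because $A\neq\{0\}$,
and the lower bound is (\ref{eq:dual}). We have $\kappa<\beta$, since otherwise
$t\geq\binom{2\beta}{\beta}\geq2^\beta$, contrary to $\beta>\lg t$. Now
(\ref{eq:E3}) gives $\kappa\leq\lg t$, and a second application of it gives
\[ \kappa\leq\frac{\lg t}{\lg\beta-\lg\lg t}. \]
Substitute this into (\ref{eq:up}), and use $\beta<t$ and
$\lg\lg t\leq\frac12\lg\beta$. \qed

\section{Numerical Example}\label{sec:5}

Take five weights and a cubic output neuron. Suppose that each weight occurs
in the hidden outputs with exponents $0$, $1$ and $R$, where $R\geq4$, so that
$A=\{0,1,R\}^5$. Suppose also that every available monomial appears in the
output. Then
\[
|E|=|3A|=10^5,\qquad P=[0,3R]^5,\qquad \vol_5(P)=29160\,R^5 .
\]
The linear bound on the VC-dimension is $100000$. Theorem \ref{thm:VR} gives
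about $64.1+10\lg R$. This is $1064$ for $R=2^{100}$, the degree reached by one
hundred squarings, and it is unbounded in $R$.

For $\beta=3$ and $t=10^5$ we have $82<\kappa<83$, and (\ref{eq:implicit})
forces $\zeta<9.5$. Together with (\ref{eq:low}), this gives
\[ 164\leq V(3,10^5)\leq788 . \]
The upper bound uses nothing about $A$ except the number $|3A|$. If we use the
further information $|mE|\leq\binom{3m+2}{2}^5$, then (\ref{eq:vh}) with $q=7$
requires
\[ v\leq\frac{40}{7}\lg\binom{21v+2}{2}. \]
This fails for $v=124$. So the VC-dimension of this network is at most $123$,
for every $R$.

\section{Conclusions}\label{sec:6}

The linear relations among products of the outputs of a network are enough to
bound its VC-dimension. Because the argument counts sign patterns directly, it
gives a dependence on the degree of a variety that is false for connected
components.

One question remains open. When $q+1\geq\lg N$, Theorem \ref{thm:sign}(a) gives
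$N\leq2h(qr)$. We do not know whether $N\leq h(qr)$ holds for some absolute
constant $q$. If it does, the factor $u$ can be removed from Theorem
\ref{thm:sign}(c).

\end{document}
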